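# How Many Frozen Q-Functions Does Self-Play Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy that is a softmax of $M$ frozen Q-functions can be updated without training an actor. The StaQ algorithm builds on this idea and keeps the $M$ most recent Q-functions. In a single-agent task, however, $M=1$ already converges, which leaves open whether a large stack is ever unavoidable. We show that it is unavoidable in self-play, and we determine its size. Consider two-player zero-sum games with at most $e^{1/\epsilon}$ actions, and a policy evaluation error $\delta\le\epsilon^C$ for an absolute constant $C$. The number of stored Q-functions that is necessary and sufficient to reach an $\epsilon$-Nash equilibrium is
$$\Theta\left(1+\frac{\log(1/\epsilon)}{\log\log(1/\delta)}\right).$$
The upper bound is attained by a cascade whose slots are rewritten on separate time scales. It extends to discounted Markov games with no dependence on the number of states. With exact evaluation, two slots suffice. The lower bound holds for all weights and all deletion rules, even with unlimited time and full knowledge of the game. Keeping the most recent Q-functions is exponentially worse: at polynomial precision it needs $\epsilon^{-\Omega(1)}$ of them. The same bounds govern the number of checkpoints in population-based self-play with soft best responses.

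## 1 Introduction

A Reinforcement Learning (RL) agent is trained on data that changes as it learns, so it shares with Continual Learning (CL) the risk of overwriting what it knew. One remedy from CL is to freeze old networks and add new ones. The StaQ paper (Anonymous; see Davey et al. (2025) for a later version) applies this remedy to entropy regularized Policy Mirror Descent (PMD). Its policies have the form
$$\pi\propto\exp\Big(\sum_{i=1}^M c_i\,q^{(i)}\Big),\tag{1}$$
where $q^{(1)},\dots,q^{(M)}$ are the last $M$ learned Q-functions and the weights $c_i$ decay geometrically with age. Its main theorem is that a large enough finite $M$ preserves convergence to the optimal regularized policy.

This shows that a large stack is sufficient, but not that it is needed. The case $M=1$ is soft policy iteration, which converges up to an error proportional to the evaluation error (Cen et al., 2022).

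Self-play is different. There, the non-stationarity comes from a second learner, and a player who only answers its latest opponent can cycle forever. Many methods therefore store old networks (Lanctot et al., 2017; Steinberger, 2019; Vinyals et al., 2019). To our knowledge, the best existing guarantee for policies of the form of Eq. 1 comes from storing every iterate of a fast method. This takes $\tilde O(1/\epsilon)$ Q-functions for an $\epsilon$-Nash equilibrium of a matrix game (Cen et al., 2021).

In this paper, we determine how many Q-functions must be stored, up to a constant factor, when the evaluation error $\delta$ is polynomially small in $\epsilon$ or smaller. i) We give an algorithm for zero-sum Markov games in which each additional slot divides the attainable temperature by a power of $\log(1/\delta)$ (Sec. 4). It uses the same evaluation step as StaQ and only convex combinations of stored Q-functions. At polynomial precision it runs in polynomial time, and its memory is sub-logarithmic in $1/\epsilon$ and in the horizon. ii) We prove a matching lower bound for every algorithm whose policies follow Eq. 1 (Sec. 5.1). At polynomial precision, the architecture must therefore grow as the target accuracy increases. iii) We prove that deleting the oldest Q-function requires polynomially many slots, whatever the weights. iv) We transfer these results to populations of frozen policies (Sec. 5.2).

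## 2 RELATED WORK

**Finite memory in single-agent RL.** Exact PMD stores all past Q-functions (Abbasi-Yadkori et al., 2019), and StaQ truncates this sum. Scherrer (2014) and Weisz et al. (2022) use stored policies or Q-functions to reduce the amplification of evaluation errors by a factor of the horizon. In that setting, a single slot already gives an error linear in $\delta$. We show that with two players, no fixed number of slots gives an error polynomial in $\delta$.

**Memory in self-play.** Entropy regularized methods converge in the last iterate in matrix games (Cen et al., 2021; Sokota et al., 2023) and in Markov games (Cen et al., 2023). They maintain a running sum of Q-functions, which for neural networks means either storing its terms or distilling them. Czarnecki et al. (2020) give a sufficient population size for fixed-memory fictitious play in layered games, and Liu et al. (2026) study population methods with a bounded window of strategies. Against arbitrary reward sequences, Schneider & Vodrahalli (2024) show that recalling the last $M$ rewards gives a per-round regret of $\Theta(1/\sqrt M)$. In our setting both players follow the algorithm, and the algorithm chooses what to recall.

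**Low-storage methods and memory lower bounds.** Several of our tools have precedents. The inner loop of our algorithm is an anchored iteration (Halpern, 1967) that evaluates an exponential by Horner's rule, as low-storage Runge–Kutta schemes do (Jameson et al., 1981). Such schemes are known to amplify internal errors (Ketcheson et al., 2014), and nesting time scales recalls the telescopic integrators of Gear & Kevrekidis (2003). Following the regularized equilibrium as the temperature decreases is the homotopy of McKelvey & Palfrey (1995) and Turocy (2005). Reducing an iterative method to polynomials is a standard route to lower bounds (see e.g. Arjevani et al., 2016), and we use the discretization argument of Ehlich & Zeller (1964). Memory lower bounds in convex optimization (Marsden et al., 2022) count bits and bound the number of queries. Ours counts stored oracle answers and holds for any number of queries.

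## 3 PRELIMINARIES

A two-player zero-sum Markov game is a tuple $(S,A,R,P,\gamma)$. The state space $S$ is finite, both players choose from a finite set $A$ with $|A|\ge2$, and $P$ is the transition kernel. The second player pays $R(s,a,a')\in[-1,1]$ to the first. We write $H=1/(1-\gamma)$. A *matrix game* has one state and $\gamma=0$.

Let $h(p)=p\cdot\log p$ be the negative entropy. For a joint stationary policy $\pi=(\mu,\nu)$ and a temperature $\tau\geq0$, define
$$V_\tau^\pi(s)=\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^t\{R(s_t,a_t,a_t')-\tau h(\mu(s_t))+\tau h(\nu(s_t))\}\,\Big|\,s_0=s\Big].$$
Let $D_\tau^\pi(s)$ be the matrix with entries $R(s,a,a')+\gamma\mathbb E_{s'}[V^\pi_\tau(s')]$. The Q-function of $\pi$ lists the value of each player's own actions:
$$Q_\tau^\pi(s)=\big(D_\tau^\pi(s)\nu(s),\,-D_\tau^\pi(s)^\top\mu(s)\big)\in\mathbb R^{2|A|}.\tag{2}$$
For $z:S\to\mathbb R^{2|A|}$, the notation $\pi\propto\exp(z)$ means that each player applies a softmax to its half of $z(s)$. A policy is an $\epsilon$-Nash equilibrium if its gap is at most $\epsilon$, where
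$$\mathrm{gap}(\mu,\nu)=\max_{s,\mu',\nu'}\big\{V_0^{\mu',\nu}(s)-V_0^{\mu,\nu'}(s)\big\}.$$

We use the following known facts (Cen et al., 2021; 2023). For $\tau>0$, the regularized game has a unique saddle point $\pi^\star_\tau$, whose associated quantities we denote $V_\tau^\star$, $D_\tau^\star$ and $Q_\tau^\star$. At each state, $\pi_\tau^\star(s)$ is the saddle point of
$$f_{\tau,s}(p,p')=p^\top D^\star_\tau(s)\,p'-\tau h(p)+\tau h(p'),\tag{3}$$
with value $V^\star_\tau(s)$. Moreover, $\pi_\tau^\star\propto\exp(Q_\tau^\star/\tau)$ and $\mathrm{gap}(\pi_\tau^\star)\le2H\tau\log|A|$.

### 3.1 STACK ALGORITHMS

An *$M$-stack algorithm* starts with $M$ empty slots and repeats the following steps.

1. It chooses real weights $c_i$ for its stored Q-functions, and plays the policy $\pi$ of Eq. 1.
2. It chooses a temperature $\tau$, and receives an estimate $q$ with $\|q-Q^\pi_\tau\|_\infty\le\delta$.
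3. It writes $q$ into a slot of its choice, erasing the previous content, or it discards $q$.

Guarantees must hold for every sequence of admissible errors. A *window algorithm* always keeps the $M$ most recent estimates. StaQ, run by both players, is a window algorithm.

Our upper bound uses a schedule of weights and deletions that is fixed in advance. Our lower bound allows every choice to depend on the game and on the whole history, and allows different weights for the two players.

## 4 FINITE-MEMORY SELF-PLAY

We first identify the instability that a second player introduces (Sec. 4.1), and then remove it with few slots (Sec. 4.2). All proofs are in App. A.

### 4.1 SOFT POLICY ITERATION WITH TWO PLAYERS

Let $G_\tau(z)=Q_\tau^\pi$ for $\pi\propto\exp(z/\tau)$. Soft policy iteration repeatedly applies $G_\tau$, and $Q^\star_\tau$ is a fixed point of this map.

**Lemma 4.1** (Linearization). *Let $\tau>0$ and $\kappa=H/\tau$. There is a linear map $J$ such that, for all $z$ and all real polynomials $p$,*
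$$\|G_\tau(z)-Q^\star_\tau-J(z-Q^\star_\tau)\|_\infty\le(2\kappa^2+\kappa/2)\,\|z-Q_\tau^\star\|_\infty^2,\tag{4}$$
$$\|J\,p(J)\|_{\infty\to\infty}\le2\kappa\max_{y\in[-\kappa,\kappa]}|p(\mathrm iy)|.\tag{5}$$

Near the equilibrium, one evaluation thus acts on each mode of the error as a multiplication by $\mathrm iy$, where $|y|$ can be of order $\kappa$. Two evaluations multiply it by $-s$, with $s=y^2$. At low temperature, some modes can therefore be strongly amplified.

### 4.2 A CASCADE OF Q-FUNCTIONS

Given a procedure that multiplies errors by $-s$, we use one more slot to build a procedure whose multiplier is at most about $se^{-ts}$ in modulus. This is less than $1/t$ for every $s\geq0$. We then repeat the construction with a larger $t$.

Fix a target temperature $\tau\in(0,1]$, let $\kappa=H/\tau$, and let $2\le M\le1+\log_2(64\kappa^4)$. Define
$$n=(64\kappa^4)^{1/(M-1)}\ge2,\qquad N=\lceil4n\rceil,\qquad\Lambda=(64\kappa^4)^{10}e^{2n},$$
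$$t_j=\frac{n^j}{\kappa^2},\qquad Z_{j,l}=\sum_{m=l}^N\frac{t_j^m}{m!},\qquad w_{j,l}=\frac{Z_{j,l}}{Z_{j,l-1}}\in(0,1).$$
At a current temperature $\tau'$, let $\mathrm{Eval}(z)$ play $\pi\propto\exp(z/\tau')$ and return the resulting estimate of $G_{\tau'}(z)$.

---

**Algorithm 1** Cascade

**Procedure** $\Phi_0(x)$: return $\mathrm{Eval}(\mathrm{Eval}(x))$.

**Procedure** $\Phi_j(x)$, for $1\le j\le M-1$:

1. Set $x_N=x$.
2. For $l=N,\dots,1$, set $x_{l-1}=(1-w_{j,l})\,x+w_{j,l}\,\Phi_{j-1}(x_l)$.
3. Return $\Phi_{j-1}(x_0)$.

**Main loop.** Let $\tau_k=\max\{\tau,\Lambda^5(1+\Lambda^{-5})^{-k}\}$. Set $q_0=\mathrm{Eval}(0)$ at temperature $\tau_0$. In round $k=0,1,\dots$, set $q_{k+1}=\Phi_{M-1}(q_k)$ at temperature $\tau_k$.

---

This is an $M$-stack algorithm. Every procedure returns a single estimate. Slot $M$ holds $q_k$, and slot $j<M$ holds the latest value returned by $\Phi_{j-1}$ within the active call of $\Phi_j$. The argument of $\Phi_j$ is then a convex combination of slots $j+1,\dots,M$, so only its weights need to be recorded. The content of slot $j$ enters only the current $x_l$, and can be erased when the call on $x_l$ returns. Finally, slot 1 is no longer needed after the first evaluation of $\Phi_0$, so it can hold the intermediate estimate.

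The main difficulty is that level $j$ can amplify evaluation errors by as much as $e^n$. Multiplying these factors over the levels would give $e^{n(M-1)}$, which is too large to match the lower bound. However, a level amplifies errors on a mode only as much as it damps that mode for the levels above it. The factors telescope, and $e^n$ is paid only once.

**Lemma 4.2** (Contraction of one round). *Run $\Phi_{M-1}(q)$ at a temperature $\tau'\ge\tau$, where $\|q-Q^\star_{\tau'}\|_\infty\le\rho$ and $8\Lambda\delta\le\rho\le\Lambda^{-4}$. The call makes at most $2(64\kappa^4)^4$ evaluations. All their arguments are within $2\Lambda\rho$ of $Q^\star_{\tau'}$, and the returned estimate is within $\rho/2$ of $Q^\star_{\tau'}$.*

Annealing the temperature keeps every round in the range of this lemma, which gives a global result.

**Theorem 4.3** (Convergence of the cascade). *Suppose $\delta\le\Lambda^{-6}$. There is $k_0\le\Lambda^6$ such that, in every zero-sum Markov game with horizon $H$ and for all $k\ge k_0$,*
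$$\|q_k-Q^\star_\tau\|_\infty\le\max\{2^{k_0-k}\Lambda^{-4},\ 8\Lambda\delta\}.$$
*Every policy played from round $k_0$ onward has gap at most $2H\tau\log|A|+\Lambda^{-2}$.*

In particular, with exact evaluation, two slots give convergence to $Q_\tau^\star$ at every temperature. With inexact evaluation, we choose $M$ so that $e^n$ is a small power of $1/\delta$.

**Corollary 4.3.1.** *Let $\epsilon\in(0,1)$, $\kappa=4H^2\log|A|/\epsilon$ and $0<\delta\le(64\kappa^4)^{-120}$. Run the cascade with $\tau=H/\kappa$ and*
$$M=1+\left\lceil\frac{\log(64\kappa^4)}{\log\big(\frac1{24}\log\frac1\delta\big)}\right\rceil.$$
*Every policy played after the first $\delta^{-2}$ evaluations is an $\epsilon$-Nash equilibrium.*

For the largest admissible $\delta$, this is $O(\log\kappa/\log\log\kappa)$ slots and $\mathrm{poly}(\kappa)$ evaluations.

## 5 THE MEMORY THAT SELF-PLAY REQUIRES

### 5.1 A LOWER BOUND FOR EVERY DELETION RULE

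**Theorem 5.1** (Memory lower bound). *There is an absolute constant $\delta_0>0$ such that the following holds. Let $M\ge1$, $0<\delta\le\delta_0$ and $X=(2M+2)\log(1/\delta)$.*

*i) There is a matrix game with $\log|A|\le X^{12}$ in which, against every $M$-stack algorithm, admissible errors can force every policy ever played to have gap at least $X^{-30M-43}-\delta$.*

*ii) The same holds for window algorithms with the larger bound $X^{-28}-\delta$.*

The proof has three steps. First, we build a game in which evaluation acts linearly, so that any stretch of the run is described by a matrix polynomial in the frequency $\mathrm iy$. Second, we make each error point in a new direction. Payoffs are bounded, so no stretch can amplify these errors too much, and all the polynomials are bounded at the frequencies of the game. Third, we extend this bound to a complex disc around $0$, by induction on the number of slots that a stretch rewrites. Each slot shrinks the disc by only a power of $X$. A function that is bounded on such a disc cannot equal $1$ at $0$ and be small at all the frequencies, and this is what an equilibrium would require.

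Let $M^\star(\epsilon,\delta)$ be the smallest $M$ such that, in each matrix game with $\log|A|\le1/\epsilon$, some $M$-stack algorithm is guaranteed to play an $\epsilon$-Nash equilibrium. Define $M^\star_{\rm win}$ in the same way for window algorithms.

**Corollary 5.1.1.** *There is an absolute constant $C$ such that, for $0<\epsilon\le1/2$ and $0<\delta\le\epsilon^C$,*
$$M^\star(\epsilon,\delta)=\Theta\left(1+\frac{\log(1/\epsilon)}{\log\log(1/\delta)}\right),\qquad M^\star_{\rm win}(\epsilon,\delta)\ge\frac{(2\epsilon)^{-1/28}}{2\log(1/\delta)}-1.$$

### 5.2 POPULATIONS OF FROZEN POLICIES

Population-based self-play stores policies in place of Q-functions. In a matrix game, it starts from the uniform policy and keeps at most $M$ joint checkpoints. At each iteration it picks mixtures of the checkpoints and a temperature, and trains each player's soft best response to the opposing mixture. We assume that each checkpoint $\tilde\pi_i$ is within $\ell_1$ distance $\delta$ of its target, for each player.

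The Q-function of a matrix game is linear in the opponent's policy. This procedure is therefore an $M$-stack algorithm with $q^{(i)}=Q^{\tilde\pi_i}$ and nonnegative weights. The cascade uses only convex combinations, so it can be run in this form, and each checkpoint has a gap within $2\delta$ of that of its target.

Conversely, the errors in the proof of Thm. 5.1 come from perturbing the played policy by at most $\delta$ in $\ell_1$. That proof also bounds the gap of every mixture of stored checkpoints. The bounds of Cor. 5.1.1 thus hold for the population size, for every choice of mixtures and every pruning rule.

## 6 DISCUSSION AND FUTURE WORK

We have shown that self-play with frozen networks needs a growing architecture, and that a very slow growth is enough. The choice of which network to delete matters exponentially: separating the time scales of the slots replaces a polynomial memory by a sub-logarithmic one.

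The results are theoretical and their exponents are large. The cascade establishes the order of the memory, and we do not propose it as a practical method with these parameters. The lower bound concerns worst-case errors and frozen networks, so it does not apply to methods that distill their stack into a new network.

Two questions seem the most pressing. The first is the memory needed when $\delta$ is comparable to $\epsilon$, where our upper bound does not apply. The second is whether logarithmic memory is compatible with $\tilde O(1/\epsilon)$ evaluations.

## A PROOFS

### A.1 PROPERTIES OF THE SOFTMAX

Let $p\propto e^x$, $p'\propto e^{x+v}$ and $\Sigma_p=\mathrm{diag}(p)-pp^\top$. Then
$$\|p'-p\|_1\le\|v\|_\infty,\qquad\|p'-p-\Sigma_pv\|_1\le\|v\|_\infty^2,\qquad D_{\rm KL}(p';p)\le\tfrac12\|v\|_\infty^2.\tag{6}$$
Indeed, let $p_t\propto e^{x+tv}$, and let $\bar v_t$ and $\mathrm{Var}_t\le\|v\|_\infty^2$ be the mean and variance of $v$ under $p_t$. Then
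$$\dot p_t=p_t(v-\bar v_t),\qquad\ddot p_t=p_t\big((v-\bar v_t)^2-\mathrm{Var}_t\big),\qquad\tfrac{d}{dt}D_{\rm KL}(p_t;p)=t\,\mathrm{Var}_t.$$
Integrating over $t\in[0,1]$ gives Eq. 6. The same computation applies to densities.

### A.2 PROOF OF LEMMA 4.1

*Proof.* We drop the subscript $\tau$, and the state when it is fixed. The uniform distribution minimizes $h$ and is available to both players in Eq. 3. Hence $V^\star(s)$ lies between the extreme entries of $D^\star(s)$, so $\|V^\star\|_\infty\le1+\gamma\|V^\star\|_\infty$. It follows that all entries of $V^\star$, $D^\star$ and $Q^\star$ are bounded by $H$.

At each state, define
$$F=\begin{pmatrix}0&D^\star\\-D^{\star\top}&0\end{pmatrix},\qquad\Sigma=\begin{pmatrix}\Sigma_{\mu^\star}&0\\0&\Sigma_{\nu^\star}\end{pmatrix},\qquad J=F\Sigma/\tau.$$
Let $\rho=\|z-Q^\star\|_\infty$ and $\pi=(\mu,\nu)\propto\exp(z/\tau)$. Using $\pi^\star\propto\exp(F\pi^\star/\tau)$, the first-order terms in Eq. 3 cancel:
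$$f_s(\mu,\nu)-V^\star(s)=(\mu-\mu^\star)^\top D^\star(\nu-\nu^\star)-\tau D_{\rm KL}(\mu;\mu^\star)+\tau D_{\rm KL}(\nu;\nu^\star).$$
The left side is the Bellman residual of $V^\star$ under $\pi$. By Eq. 6,
$$\|V^\pi-V^\star\|_\infty\le H\Big(\frac{H}{\tau^2}+\frac1{2\tau}\Big)\rho^2=(\kappa^2+\kappa/2)\rho^2.$$
By Eq. 2, $Q^\pi$ differs from $F\pi=Q^\star+F(\pi-\pi^\star)$ by at most this amount. By Eq. 6, $F(\pi-\pi^\star)$ differs from $J(z-Q^\star)$ by at most $H\rho^2/\tau^2\le\kappa^2\rho^2$. This proves Eq. 4.

For any distribution $p$ we have $\|\Sigma_p^{1/2}v\|_2\le\|v\|_\infty$, and by duality $\|\Sigma_p^{1/2}v\|_1\le\|v\|_2$. Hence $K=\Sigma^{1/2}F\Sigma^{1/2}/\tau$ is skew-symmetric with spectral norm at most $\kappa$. For a polynomial $p$,
$$J\,p(J)=\tau^{-1}F\Sigma^{1/2}\;p(K)\;\Sigma^{1/2}.$$
We have $\|\Sigma^{1/2}\|_{\infty\to2}\le\sqrt2$. Each row of $F$ is supported on the actions of one player, so $\|F\Sigma^{1/2}\|_{2\to\infty}\le H$. The spectral theorem for $K$ now gives Eq. 5. $\square$

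### A.3 PROOF OF LEMMA 4.2

We first study the cascade on a single mode.

**Lemma A.1.** *Let $y\in[-\kappa,\kappa]$. Replace $\mathrm{Eval}$ by the map $x\mapsto\mathrm iyx+\xi$ on $\mathbb C$, where each call has its own $\xi$ with $|\xi|\le1$.*

*i) If every $\xi$ is zero, then $\Phi_{M-1}(x)=-sx$ with $0\le s\le|y|/(8\kappa)$.*

*ii) If $|x|\le1$, every argument of $\mathrm{Eval}$ during $\Phi_{M-1}(x)$ has modulus at most $\Lambda_0:=258\kappa^4(64\kappa^4)^4e^{2n}$.*

*Proof.* Let $E(u)=\sum_{m=0}^N(-u)^m/m!$. For $0\le u\le n$, Taylor's theorem gives
$$|E(u)-e^{-u}|\le\Big(\frac{eu}{N+1}\Big)^{N+1}\le(e/4)^{4n}\le e^{-u}.$$
For $u\le1$, the alternating series also gives $E(u)\le1$. Hence $0\le E(u)\le\min\{1,2e^{-u}\}$ on $[0,n]$.

*One level.* Suppose that $\Phi_{j-1}(x)$ always equals $-s_{j-1}x$ plus a term of modulus at most $a_{j-1}$, which vanishes when every $\xi$ is zero. This holds for $j=1$ with $s_0=y^2$ and $a_0=2\kappa$. Let $\zeta_m$ be that term in the call on $x_m$. Unrolling the loop of $\Phi_j$ gives
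$$x_l=\sum_{m=l}^N\frac{t_j^m/m!}{Z_{j,l}}(-s_{j-1})^{m-l}x+\sum_{m=l+1}^N\frac{Z_{j,m}}{Z_{j,l}}(-s_{j-1})^{m-l-1}\zeta_m.$$
A termwise comparison gives $w_{j,m}\le t_j/m$, so $Z_{j,m}/Z_{j,l}\le t_j^{m-l}/(m-l)!$. Also $t_j^m/m!\le Z_{j,m}$. With $u_j=t_js_{j-1}$, we obtain
$$|x_l|\le e^{u_j}(|x|+t_ja_{j-1}),\tag{7}$$
and the hypothesis holds for $\Phi_j$ with
$$s_j=s_{j-1}E(u_j)/Z_{j,0},\qquad a_j=e^{u_j}a_{j-1}.$$

*Damping.* We have $0\le u_1\le n$, $Z_{j,0}\ge1$ and $t_{j+1}=nt_j$. By induction,
$$0\le s_j\le s_{j-1},\qquad u_{j+1}\le2n\,u_je^{-u_j}\le n.\tag{8}$$
Thus $s_{M-1}\le y^2$ and $s_{M-1}\le n/t_M=1/(64\kappa^2)$. The geometric mean of these two bounds gives i).

*Telescoping.* Let $\mathcal E=\exp(u_1+\dots+u_{M-1})$. We claim that $\mathcal E\le(2n)^{M-1}e^n$. This is clear if all these $u_j$ are below $1$. Otherwise let $j^\ast\le M-1$ be the last index with $u_{j^\ast}\ge1$. Eq. 8 gives
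$$1\le u_{j^\ast}\le(2n)^{j^\ast}\exp\Big(-\sum_{j<j^\ast}u_j\Big).$$
So the indices before $j^\ast$ contribute at most $(2n)^{j^\ast}$ to $\mathcal E$. The index $j^\ast$ contributes at most $e^n$, and each later one at most $e\le2n$. This proves the claim. Since $n\ge2$, it follows that $\mathcal E\le(64\kappa^4)^2e^n$.

Finally, $a_j\le2\kappa\mathcal E$ and $\sum_{j<M}t_j\le128\kappa^2$. Applying Eq. 7 from the top level down, every argument of $\Phi_0$ has modulus at most $\mathcal E(1+256\kappa^3\mathcal E)\le257\kappa^3\mathcal E^2$. The argument of its second evaluation has modulus at most $258\kappa^4\mathcal E^2$. This gives ii). $\square$

*Proof of Lemma 4.2.* The number of evaluations is
$$I=2(N+1)^{M-1}\le2(5n)^{M-1}\le2(64\kappa^4)^4,$$
and hence $2\kappa\Lambda_0I\le\Lambda$. Take $J$ from Lemma 4.1 at temperature $\tau'$, noting that $H/\tau'\le\kappa$.

Let $e=q-Q^\star_{\tau'}$. Let $d_m$ and $o_m$ be the argument and the answer of the $m$-th evaluation, each minus $Q^\star_{\tau'}$. Define $\xi_m=o_m-Jd_m$. By Eq. 4,
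$$\|\xi_m\|_\infty\le\delta+3\kappa^2\|d_m\|_\infty^2.\tag{9}$$
The weights of each combination sum to one, so the errors follow the recursion of the cascade with $\mathrm{Eval}$ replaced by $d\mapsto Jd+\xi_m$. Therefore
$$d_m=p_{m,0}(J)e+\sum_{1\le l<m}p_{m,l}(J)\xi_l,$$
where the real polynomials $p_{m,l}$ are those of the scalar recursion. Apply Lemma A.1 with one input equal to $1$ and the others equal to $0$. For $|y|\le\kappa$, it gives $|p_{m,l}(\mathrm iy)|\le\Lambda_0$ and $|p_{I,0}(\mathrm iy)|\le1/(8\kappa)$, the latter by continuity at $y=0$. By Eq. 5,
$$\|o_m\|_\infty\le\Lambda\rho+\Lambda\max_{l\le m}\|\xi_l\|_\infty,\qquad\|o_I\|_\infty\le\frac\rho4+\Lambda\max_{l\le I}\|\xi_l\|_\infty.\tag{10}$$

We show by induction that $\|\xi_m\|_\infty\le\rho/(4\Lambda)$. If this holds before step $m$, then $e$ and all earlier $o_l$ have norm at most $2\Lambda\rho$. So does $d_m$, which is a convex combination of them. Eq. 9 then gives
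$$\|\xi_m\|_\infty\le\frac\rho{8\Lambda}+12\kappa^2\Lambda^2\rho^2\le\frac{\rho}{4\Lambda},$$
since $\rho\le\Lambda^{-4}$ and $96\kappa^2\le\Lambda$. This completes the induction, and Eq. 10 yields $\|o_I\|_\infty\le\rho/2$. $\square$

### A.4 PROOFS OF THEOREM 4.3 AND COROLLARY 4.3.1

We first bound how fast the equilibrium moves with the temperature.

**Lemma A.2.** *If $\tau\le\tau''\le\tau'\le(1+\zeta)\tau''$, then $\|Q^\star_{\tau'}-Q^\star_{\tau''}\|_\infty\le5\kappa^4\zeta$.*

*Proof.* Mark the equilibrium quantities at the two temperatures with one and two primes. By Eq. 6, each equilibrium distribution has divergence at most $H^2/(2\tau''^2)$ from the uniform one. The entropies of any two of them therefore differ by at most this amount. The saddle point property gives
$$V''(s)-V'(s)\le(f_{\tau'',s}-f_{\tau',s})(\mu'',\nu')\le\gamma\|V''-V'\|_\infty+\frac{\zeta H^2}{2\tau''}.$$
The same bound holds for $V'(s)-V''(s)$, using $(\mu',\nu'')$. Hence the entries of $F'-F''$ are bounded by $\zeta\kappa H^2$, and those of $F'/\tau'-F''/\tau''$ by $2\zeta\kappa^3$.

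At each state, Pinsker's inequality and the skew-symmetry of $F'$ give
$$\tfrac12\|\pi'-\pi''\|_1^2\le(\pi'-\pi'')\cdot(\log\pi'-\log\pi'')=(\pi'-\pi'')\cdot\Big(\frac{F'}{\tau'}-\frac{F''}{\tau''}\Big)\pi''.$$
Thus $\|\pi'-\pi''\|_1\le4\zeta\kappa^3$, and $\|F'\pi'-F''\pi''\|_\infty\le4\zeta\kappa^3H+\zeta\kappa H^2\le5\kappa^4\zeta$. $\square$

*Proof of Theorem 4.3.* Apply Lemma 4.1 at $\tau_0=\Lambda^5$, with $z=0$ and $\|Q^\star_{\tau_0}\|_\infty\le H$. It gives
$$\|q_0-Q^\star_{\tau_0}\|_\infty\le\delta+5H^3/\tau_0\le\Lambda^{-4}.$$
Suppose $\|q_k-Q^\star_{\tau_k}\|_\infty\le\Lambda^{-4}$. Since $8\Lambda\delta\le\Lambda^{-4}$, Lemmas 4.2 and A.2 give
$$\|q_{k+1}-Q^\star_{\tau_{k+1}}\|_\infty\le\tfrac12\Lambda^{-4}+5\kappa^4\Lambda^{-5}\le\Lambda^{-4}.$$
So this bound holds for all $k$. The first round $k_0$ with $\tau_{k_0}=\tau$ satisfies $k_0\le1+12\Lambda^5\log\Lambda\le\Lambda^6$. From then on, repeated use of Lemma 4.2 gives the first claim.

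In these rounds, every argument of $\mathrm{Eval}$ is within $2\Lambda^{-3}$ of $Q_\tau^\star$. By Eq. 6, each player's policy is within $2\Lambda^{-3}/\tau$ of its equilibrium policy in $\ell_1$, at every state. Changing one player's policy by $\eta$ in this norm changes unregularized values by at most $H^2\eta$. The gap thus exceeds $\mathrm{gap}(\pi^\star_\tau)$ by at most $4\kappa^2\Lambda^{-3}\le\Lambda^{-2}$. $\square$

*Proof of Corollary 4.3.1.* We have $\tau=\epsilon/(4H\log|A|)\le1$. Since $\frac1{24}\log\frac1\delta\ge4$, the chosen $M$ is in the allowed range, and $n\le\frac1{24}\log\frac1\delta$. Hence $\Lambda^6=(64\kappa^4)^{60}e^{12n}\le1/\delta$, and Thm. 4.3 applies. Round $k_0$ starts after at most $\Lambda^7\le\delta^{-2}$ evaluations. From then on the gap is at most $\epsilon/2+\Lambda^{-2}\le\epsilon$. $\square$

### A.5 PROOF OF THEOREM 5.1

Notation in this subsection is independent of that of Sec. 4. Vector norms $|\cdot|$ are Euclidean and matrix norms are spectral. Set $W=2M+2$, so that $X=W\log(1/\delta)$. We take $\delta_0$ small enough that $\log(1/\delta)$, and hence $X$, exceeds every absolute constant required below.

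Let $\ell=W$ in part i) and $\ell=1$ in part ii). In both parts the claimed bound is $\epsilon_0-\delta$, with $\epsilon_0=X^{-15\ell-13}$. We may assume $\epsilon_0>\delta$, since gaps are nonnegative.

#### A.5.1 THE GAME

For a distribution $p$ on unit vectors, let $m(p)$ denote its mean.

**Lemma A.3.** *For $d\ge2$ and $0<\eta\le1/4$, there is a finite set $A$ of unit vectors in $\mathbb R^d$, with $\log|A|=O(d\log(d/\eta))$, such that:*

*i) every unit vector is within $1/4$ of $A$;*

*ii) for every $\theta\in\mathbb R^d$, the distribution $p(a)\propto e^{\langle a,\theta\rangle}$ on $A$ has its mean within $\eta$ of a multiple of $\theta$.*

*Proof.* For $0<\rho<1$, the unit sphere can be partitioned into $(O(1)/\rho)^d$ cells of equal area and diameter at most $\rho$ (Feige & Schechtman, 2002). Take $\rho=(c\eta/d)^4$ for a small absolute constant $c$, and let $A$ contain one point of each cell. This gives the size bound and i).

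Let $U$ be uniform on the sphere, and let $\bar U\in A$ represent its cell. Under the tilt $e^{\langle U,\theta\rangle}$, the mean of $U$ is a multiple of $\theta$, by symmetry. Under the tilt $e^{\langle\bar U,\theta\rangle}$, the mean of $\bar U$ is $m(p)$. By Eq. 6, these means differ by at most $\rho+\rho|\theta|$. This proves ii) when $|\theta|\le\eta/(2\rho)$.

For larger $\theta$, use $\langle m(p),\theta\rangle\ge\max_{a\in A}\langle a,\theta\rangle-\log|A|\ge(1-\rho)|\theta|-\log|A|$. It gives
$$\big|m(p)-\theta/|\theta|\big|^2\le2\rho+4\rho\log|A|/\eta\le\eta^2.\qquad\square$$

By i), $\max_{a\in A}\langle a,v\rangle\ge\frac34|v|$ for all $v$. Hence every vector of norm at most $3/4$ is the mean of some distribution on $A$.

Let $Y$ consist of the numbers $(1-X^{-7})^k$ for $k=0,1,\dots$, stopping at the first one, $y_{\min}$, that is at most $X^{-15\ell-8}$. Then $1\in Y$ and $|Y|\le X^9$. Put
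$$\beta=\frac{y_{\min}}{4\sqrt{|Y|}}\ge24\epsilon_0,\qquad\sigma=\frac{\beta\delta}2\ge\frac{\delta^2}2.$$
Identify $\mathbb R^d$ with a direct sum of copies of $\mathbb C^{W+2}$, one block for each $y\in Y$. Each block has basis $e_0,\dots,e_{W+1}$. Let $K$ multiply block $y$ by $\mathrm iy$, so that $K$ is real skew-symmetric with $\|K\|\le1$. Let $b$ equal $\beta e_0$ in every block. Then $|b|\le1/4$ and $|K^{-1}b|\le1/4$.

Take $A$ from Lemma A.3 with $\eta=\delta/8$. Since $d\le X^{10}$, we have $\log|A|\le X^{12}$. The payoff is
$$R(a,a')=\tfrac13\big(\langle a,Ka'\rangle+\langle b,a-a'\rangle\big)\in[-1,1].$$
It is antisymmetric. The Q-function of either player facing a distribution $p$ is therefore
$$R(a,p)=\tfrac13\big(\langle a,v(p)\rangle-\langle b,m(p)\rangle\big),\qquad v(p):=Km(p)+b.$$
Moreover, $\mathrm{gap}(\mu,\nu)=g(\mu)+g(\nu)$, where $g(p)=\max_aR(a,p)$. By skew-symmetry, $\langle b,m(p)\rangle=-\langle K^{-1}b,v(p)\rangle$. Hence
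$$g(p)\ge\tfrac13\big(\tfrac34-\tfrac14\big)|v(p)|=\tfrac16|v(p)|.\tag{11}$$

#### A.5.2 THE EVALUATION ERRORS

When a player plays $p$, its opponent will receive the exact Q-function $R(\cdot,\tilde p)$ of a distribution with $\|\tilde p-p\|_1\le\delta$. This is an admissible answer. Up to an additive constant, which no softmax can see, it is described by the vector $v(\tilde p)$, of norm at most $2$.

We track these vectors in $W$ *registers* $v_1,\dots,v_W$. At most $2M$ registers belong to stored estimates, so two are always free. An iteration consists of two *steps*, each writing one new vector into a different free register. A freed register keeps its content until it is overwritten. For a window algorithm, we use the registers in cyclic order. Initially, $v_j$ is a placeholder equal to $\sigma e_j$ in every block.

Consider a step with played distribution $p$. By Eq. 1 and Lemma A.3, $m(p)=u+u'$, where $u$ is in the real span of the registers and $|u'|\le\delta/8$. Choose $\xi\in\mathbb R^d$ such that, in each block, $\xi$ has norm $\sigma$ and is complex-orthogonal to $e_0$ and to all $W$ registers. This is possible in dimension $W+2$, and $|K^{-1}\xi|\le\delta/8$.

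Let $\alpha=\delta/2$. The vector $(K^{-1}\xi-(1-\alpha)u')/\alpha$ has norm at most $1/2$, so it is the mean of some distribution $p'$. Set $\tilde p=(1-\alpha)p+\alpha p'$. Then $m(\tilde p)=(1-\alpha)u+K^{-1}\xi$. Step $k$ therefore takes the form
$$v_{j_k}\leftarrow K\sum_{j=1}^Wc_{k,j}v_j+b+\xi,\tag{12}$$
for some register $j_k$ and some real vector $c_k$.

Fix the resulting sequence $(j_k,c_k)$. For $z\in\mathbb C$, let $L_k(z)$ be the $W\times W$ identity matrix with row $j_k$ replaced by $zc_k^\top$. With $\mathbf 1_j$ the $j$-th basis vector of $\mathbb C^W$, define
$$T_k(z)=\begin{pmatrix}L_k(z)&\mathbf 1_{j_k}\\0&1\end{pmatrix}.$$
A *stretch* is a set of consecutive steps $k'+1,\dots,k$, and its matrix is $\Pi=T_k\cdots T_{k'+1}$. Define $f_0=0$ and $f_k(z)=L_k(z)f_{k-1}(z)+\mathbf 1_{j_k}$. By Eq. 12, after step $k$ the $e_0$-coordinates of the registers in block $y$ form the vector $\beta f_k(\mathrm iy)$.

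**Lemma A.4.** *Every stretch satisfies $\|\Pi(\mathrm iy)\|\le B:=e^{6X}$ for all $y\in Y$.*

*Proof.* Work in block $y$, with $z=\mathrm iy$. Let $\Gamma_k$ be the Gram matrix of the registers after step $k$, once their $e_0$-coordinates are removed. Then $\|\Gamma_k\|\le\operatorname{tr}\Gamma_k\le4W$. By the choice of $\xi$,
$$\Gamma_k=L_k\Gamma_{k-1}L_k^*+\sigma^2\mathbf 1_{j_k}\mathbf 1_{j_k}^\top.$$
Hence $\Gamma_k\succeq L\Gamma_{k'}L^*$, where $L=L_k\cdots L_{k'+1}$.

Order the registers at time $k'$ by the time they were last written. Each has distance at least $\sigma$ from the span of the older ones, because those were present when its $\xi$ was chosen. This also holds for the placeholders. Thus $\det\Gamma_{k'}\ge\sigma^{2W}$, and the least eigenvalue of $\Gamma_{k'}$ is at least $\sigma^{2W}/(4W)^{W-1}$. It follows that $\|L\|\le B_0:=(4W/\sigma^2)^{W/2}$.

We also have $|f_k|,|f_{k'}|\le2\sqrt W/\beta\le B_0$. The upper right block of $\Pi$ is $f_k-Lf_{k'}$, so $\|\Pi\|\le4B_0^2$. Since $W\le1/\delta$ and $\sigma\ge\delta^2/2$, this is at most $4(16\delta^{-5})^W\le e^{6X}$. $\square$

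For a single step and $y=1$, the lemma gives $|c_k|\le B$. Therefore
$$\|T_k(z)\|\le2B\qquad\text{for }|z|\le1.\tag{13}$$

#### A.5.3 FROM THE FREQUENCIES TO A DISC

**Lemma A.5.** *Let $\Psi$ be a matrix polynomial, $\lambda\ge1/4$ and $X^8y_{\min}\le r\le1$. Suppose that $\|\Psi(z)\|\le e^{X^3}$ for $|z|\le r$, and that $\|\Psi(\mathrm iy)\|\le\lambda$ for $y\in Y$. Then $\|\Psi(z)\|\le2\lambda$ for $|z|\le rX^{-7}$.*

*Proof.* It suffices to bound $\psi(z)=u^*\Psi(\mathrm iz)u'$ for unit vectors $u,u'$. Let $p$ be the Taylor polynomial of $\psi$ at $0$ of degree $N=\lceil X^3\rceil$. By Cauchy's estimates, $|\psi-p|\le\omega:=(e/4)^{X^3}$ on $|z|\le r/4$.

Let $\bar p$ be the maximum of $|p|$ on $[0,r/4]$. Markov's inequality states that a polynomial of degree at most $N$ satisfies $\max|p'|\le(8N^2/r)\max|p|$ on this interval. It extends to complex coefficients by taking real parts of $e^{\mathrm i\vartheta}p$. Every point of the interval is within $rX^{-7}/4$ of $Y\cap[0,r/4]$, so
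$$\bar p\le\lambda+\omega+2N^2X^{-7}\bar p.$$
Iterating Markov's inequality gives $|p^{(k)}(0)|\le(8N^2/r)^k\bar p$. Summing the Taylor series of $p$, for $|z|\le rX^{-7}$ we get
$$|\psi(z)|\le\omega+e^{8N^2X^{-7}}\frac{\lambda+\omega}{1-2N^2X^{-7}}.$$
Both $\omega$ and $N^2X^{-7}$ tend to zero as $X$ grows, so this is at most $2\lambda$. $\square$

The next lemma removes all dependence on the length of a stretch.

**Lemma A.6.** *Consider a stretch that writes only registers of a set $U$. Suppose it is cut into pieces, each of which, except possibly the last, writes every register of $U$. Suppose the matrix of each piece has norm at most $(2B)^W$ on $|z|\le r$, where $X^{16}y_{\min}\le r\le1$. Then the matrix of the stretch has norm at most $2B$ on $|z|\le rX^{-15}$.*

*Proof.* Let $n=\lceil\log_2(4B)\rceil\le10X$. Leaving out the last piece, form consecutive *groups* of $n$ pieces. At most $n$ pieces remain at the end. Note that
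$$(4B+1)(2B)^{Wn}\le e^{80WX^2}\le e^{X^3}.\tag{14}$$
By Eq. 14 and Lemmas A.4 and A.5, the matrix of each group has norm at most $2B$ on $|z|\le rX^{-7}$.

List the coordinates of $U$ first. Every matrix under consideration then has the block form
$$\begin{pmatrix}E(z)&F(z)\\0&I\end{pmatrix}.$$
At $z=0$, a step copies the constant coordinate into its register. A piece that writes all of $U$ therefore has $E(0)=0$. The $E$ blocks multiply, so that of a group vanishes to order at least $n$ at $0$. By Schwarz's lemma, each group satisfies
$$\|E(z)\|\le2^{-n}\cdot2B\le\tfrac12,\qquad\|F(z)\|\le2B\qquad\text{for }|z|\le rX^{-8}.$$
On this disc, a product of any number of groups has an $F$ block of norm at most $2B(1+\frac12+\frac14+\cdots)=4B$. The product thus has norm at most $4B+1$. By Eq. 14, the whole stretch has norm at most $e^{X^3}$ on the disc. A second application of Lemmas A.4 and A.5, with radius $rX^{-8}$, completes the proof. $\square$

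#### A.5.4 CONCLUSION

*Proof of Theorem 5.1.* We first show that every stretch satisfies
$$\|\Pi(z)\|\le2B\qquad\text{for }|z|\le X^{-15\ell}.\tag{15}$$

In part i), we prove by induction on $j\le W$ that a stretch writing at most $j$ distinct registers has norm at most $2B$ on $|z|\le X^{-15j}$. For $j=0$ the stretch is empty. Now let a stretch write a set $U$ of $j$ registers. Cut it each time that all of $U$ has been written since the previous cut. Each piece consists of a stretch that writes at most $j-1$ registers, followed by at most one more step. By the induction hypothesis and Eq. 13, its norm is at most $(2B)^2$ on $|z|\le X^{-15(j-1)}$. Lemma A.6 completes the induction, and $j=W$ gives Eq. 15.

In part ii), any $W$ consecutive steps write all the registers. Cut the stretch into pieces of $W$ steps, the last one possibly shorter. By Eq. 13, Lemma A.6 applies with $r=1$, which gives Eq. 15.

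Now fix a step $k$, and let $p$ be any mixture of the distributions $\tilde p$ behind the registers written so far. The $e_0$-coordinate of $v(p)$ in block $y$ is $\beta\psi(\mathrm iy)$, where $\psi$ is the corresponding convex combination of entries of $f_k$. Every written register has entry $1$ in $f_k(0)$, so $\psi(0)=1$. By Eq. 15, $|\psi|\le2B$ on $|z|\le X^{-15\ell}$.

If $|\psi(\mathrm iy)|\le1/4$ held for all $y\in Y$, Lemma A.5 would give $|\psi(0)|\le1/2$, a contradiction. Hence $|v(p)|\ge\beta/4$, and Eq. 11 gives
$$g(p)\ge\beta/24\ge\epsilon_0.$$
This is the bound on mixtures of checkpoints used in Sec. 5.2. Finally, every played distribution is within $\delta$ in $\ell_1$ of the $\tilde p$ written at its step, and $g$ is $1$-Lipschitz for this norm. Every played policy therefore has gap at least $\epsilon_0-\delta$. $\square$

**Remark.** The proof uses Eq. 1 only to place the mean action near the span of the registers. If $A$ is the whole sphere, this holds exactly for every policy whose density at $a$ is a function of the stored Q-values at $a$, by reflection through that span. In this continuous game, the lower bound therefore covers all such rules, and not only the softmax.

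### A.6 PROOF OF COROLLARY 5.1.1

*Proof.* For the upper bound, apply Cor. 4.3.1 with $H=1$ and $\kappa\le4/\epsilon^2$. Its condition on $\delta$ holds once $C$ is large enough.

For the lower bounds, take $C$ large enough that also $\delta\le\min\{\delta_0,\epsilon\}$. Let $\epsilon_0$ be $X^{-30M-43}$ for general algorithms and $X^{-28}$ for window algorithms. If $\epsilon_0>2\epsilon$, the game of Thm. 5.1 has $\log|A|\le X^{12}\le1/\epsilon$, and every played policy has gap larger than $\epsilon$. A sufficient $M$ must therefore satisfy $\epsilon_0\le2\epsilon$.

For window algorithms, this rearranges to the stated bound. For general algorithms, it reads
$$(30M+43)\log\big((2M+2)\log(1/\delta)\big)\ge\log\frac1{2\epsilon}.$$
If $M\le\log(1/\delta)$, the left side is $O(M\log\log(1/\delta))$. Otherwise $M>\log(1/\delta)\ge\log(1/\epsilon)$. Together with $M\ge1$, both cases give the claimed order. $\square$
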